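\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\DeclareMathOperator{\tr}{tr}

\title{On the spikes that maximize the second-order moment\\ of large random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares spikes of equal energy in the detection of an $n\times\dots\times n$ tensor of order $d$ in complex Gaussian noise, the spike being rotated at random in each mode. It is proved that, at every signal-to-noise ratio, a spike of rank $r>1$ gives the likelihood ratio a strictly smaller second-order moment than a rank-one spike, provided $n\geq12r$. The restriction on the rank can be dropped when $n\geq Cd^2$, where $C$ is an absolute constant. The result is not asymptotic: under either condition, it follows from a sharp inequality for each even moment of the overlap between a tensor and its random rotation. It is false for $n=2$. The main tool is a bound on antisymmetrized tensor powers that is multiplicative over the modes.
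\end{abstract}

\section{Introduction}

Consider the detection of a low rank matrix in Gaussian noise. In high dimension, the existence of a consistent test depends on the largest singular value of the spike (see e.g.\ \cite{CL2}). For a given energy, the most favourable spike is therefore the one of rank one.

For tensors of order $d\geq3$ there is no singular value decomposition, and non-detectability is usually established by bounding the second-order moment of the likelihood ratio. This was done for rank one in \cite{MRZ,PWB}. Chevreuil and Loubaton \cite{CL} treated a spike $\bX_0$ of any fixed rank. They reduced the problem to the overlap $\eta$ between $\bX_0$ and a randomly rotated copy, and proved that the large deviation rate function of $\eta$ is at least that of a rank-one spike of the same energy. Other methods give the exact threshold for a spherical rank-one spike \cite{JLM} and for independent spikes \cite{CHL}, as well as the limiting mutual information for general finite-rank models \cite{CMX}. All these results are limit theorems.

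The purpose of the present paper is to find out whether an exact inequality lies behind the comparison of \cite{CL}: \emph{in a given dimension $n$, is it the rank-one spike that has the largest second-order moment?} The answer is negative for $n=2$. We prove that it is positive if $n\geq12r$, where $r$ is the rank, and for spikes of any rank if $n\geq Cd^2$. More precisely, under either condition,
\begin{equation}\label{eq:main}
\E\left|\langle(\bTh_1\otimes\dots\otimes\bTh_d)\bT,\bS\rangle\right|^{2p}\leq\binom{n+p-1}{p}^{-d}
\end{equation}
for all integers $p\geq2$, where $\bT$ is the normalized spike, $\bS$ is any unit tensor and the $\bTh_k$ are independent Haar unitary matrices. Equality holds only if $\bS$ and $\bT$ have rank one.

When $\bS$ is assumed to have rank one, (\ref{eq:main}) holds for every $n$. It is then a Wehrl-type inequality with an integer exponent, a case settled by Sugita \cite{Sugita}; see \cite{LS} for general convex functions on $SU(2)$. Here neither tensor is assumed to have rank one, as in Lieb's inequality for ambiguity functions \cite{Lieb}, and this is why a condition on $n$ appears. The proof requires an estimate on antisymmetric tensors which extends a theorem of Christandl, Schuch and Winter \cite{CSW}. We do not address the power of the optimal test at finite $n$.

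\section{Model, notation, and background}

Let $d\geq2$. The space $\otimes^d\C^n$ carries its usual scalar product and the Frobenius norm $\|\cdot\|$. For a unit vector $\bT$ and a set $K$ of modes, the \emph{marginal} $\rho_K$ is the partial trace of $\bT\bT^*$ over the modes outside $K$. We write $r$ for the largest of the ranks of $\rho_1,\dots,\rho_d$. A sum of $r'$ rank-one tensors has $r\leq r'$, so our results apply to the usual rank as well.

Let $\bTh=\bTh_1\otimes\dots\otimes\bTh_d$, and let $\bZ$ have i.i.d.\ $\mathcal N_\C(0,1/n)$ entries. As in \cite{CL}, we test $\mathcal H_0:\bY=\bZ$ against $\mathcal H_1:\bY=\bTh\bX_0+\bZ$. The likelihood ratio $\Lambda$ satisfies
\begin{equation}\label{eq:second}
\E_0[\Lambda^2]=\E\exp(2n\eta),\qquad\eta=\mathfrak R\langle\bTh\bX_0,\bX_0\rangle .
\end{equation}

We use the following standard facts \cite{FH,Mac}. By Schur--Weyl duality,
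\[
(\C^n)^{\otimes p}=\bigoplus_\lambda V_\lambda\otimes[\lambda],
\]
where $\lambda$ runs over the Young diagrams with $p$ boxes and at most $n$ rows. The $V_\lambda$ are inequivalent irreducible representations of $U(n)$, and the $[\lambda]$ are irreducible representations of the symmetric group. We denote by $P_\lambda$ the projector on the summand $\lambda$. The dimension $f^\lambda$ of $[\lambda]$ is the number of standard tableaux, and the dimension of $V_\lambda$ is
\begin{equation}\label{eq:weyl}
v_\lambda=\prod_{1\leq i<j\leq n}\Big(1+\frac{\lambda_i-\lambda_j}{j-i}\Big)=\frac{f^\lambda\,(n)_\lambda}{p!},\qquad(n)_\lambda=\prod_{(i,j)\in\lambda}(n+j-i).
\end{equation}
Here $(i,j)$ is the box in row $i$ and column $j$, and $j-i$ is called its content. For a single row we write $(n)_p=n(n+1)\cdots(n+p-1)$ and
\[
D_p=v_{(p)}=\binom{n+p-1}{p}=\prod_{s=1}^{n-1}\Big(1+\frac ps\Big).
\]
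Two quantities will be used throughout:
\begin{equation}\label{eq:phi}
\phi(\lambda)=\frac{v_\lambda}{D_p}=\frac{f^\lambda\,(n)_\lambda}{(n)_p},\qquad q(\lambda)=p-\lambda_1 .
\end{equation}
Finally, $\tr(P_\lambda\rho^{\otimes p})=f^\lambda s_\lambda(\rho)$. The Schur polynomial $s_\lambda(\rho)$ of the eigenvalues of $\rho$ is a sum of $v_\lambda$ monomials indexed by semistandard tableaux. It vanishes if $\lambda$ has more rows than the rank of $\rho$.

\section{Expansion of the second-order moment. Reduction to Young diagrams}

Put $\bT=\bX_0/\|\bX_0\|$. Since multiplying $\bTh_1$ by a phase does not change its law, (\ref{eq:second}) expands as
\begin{equation}\label{eq:series}
\E_0[\Lambda^2]=\sum_{p\geq0}\frac{(n\|\bX_0\|^2)^{2p}}{p!^2}\,\E|\langle\bTh\bT,\bT\rangle|^{2p}.
\end{equation}
For $p\leq1$ the last expectation equals $D_p^{-d}$ whatever $\bT$.

It is tempting to prove (\ref{eq:main}) one mode at a time. However, for a matrix $\mathbf B$ of unit Frobenius norm,
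\[
\E|\tr\bTh_1\mathbf B|^4=\frac2{n^2-1}\Big(1-\frac1n\tr(\mathbf B\mathbf B^*)^2\Big),
\]
which is \emph{smallest} when $\mathbf B$ has rank one. We therefore treat the modes together.

The tensor $\bT^{\otimes p}$ has $pd$ factors $\C^n$, indexed by a \emph{copy} and a \emph{mode}. For $\bl=(\lambda^1,\dots,\lambda^d)$, let $P_{\lambda^k}$ act on the $p$ factors of mode $k$, and set
\[
w(\bl)=\|(P_{\lambda^1}\otimes\dots\otimes P_{\lambda^d})\bT^{\otimes p}\|^2 .
\]
These numbers form a probability distribution. Summing over all modes but one gives
\begin{equation}\label{eq:marginal}
w(\bl)\leq f^{\lambda^k}s_{\lambda^k}(\rho_k)\qquad\text{for each }k.
\end{equation}

\begin{lem}\label{lem:reduction}
Let $p\geq2$, and suppose that
\begin{equation}\label{eq:goal}
w(\bl)\leq\prod_{k=1}^d\phi(\lambda^k)\qquad\text{for every }\bl .
\end{equation}
Then $\E|\langle(\bTh\bT)^{\otimes p},\mathbf F\rangle|^2\leq D_p^{-d}\|\mathbf F\|^2$ for every $\mathbf F\in(\otimes^d\C^n)^{\otimes p}$. In particular (\ref{eq:main}) holds for every unit $\bS$, with equality if and only if $\bS$ and $\bT$ have rank one.
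\end{lem}

\begin{proof}
Let $\mathbf R$ be the expectation of the projector on $(\bTh\bT)^{\otimes p}$. By Schur's lemma, $\mathbf R$ is block diagonal. Its block $\bl$ is $(\prod_kv_{\lambda^k})^{-1}\mathbf I\otimes\mathbf R_{\bl}$, where $\mathbf R_{\bl}$ is a non-negative operator on $\otimes_k[\lambda^k]$ with trace $w(\bl)$. Hence (\ref{eq:goal}) gives $\mathbf R\leq D_p^{-d}\mathbf I$, which is the inequality.

Call symmetric the block where every $\lambda^k=(p)$. On this block $\mathbf R=w_0D_p^{-d}\mathbf I$, where $w_0$ is the corresponding value of $w$. A power $\bS^{\otimes p}$ always has a non-zero component there, because $\bS$ is not orthogonal to all rank-one tensors. It lies entirely in this block if and only if $\tr\rho_k^2=1$ for all the marginals of $\bS$, that is, if and only if $\bS$ has rank one.

Equality in (\ref{eq:main}) means that $\mathbf R\bS^{\otimes p}=D_p^{-d}\bS^{\otimes p}$. This forces $w_0=1$, so $\bT$ has rank one. Then $\mathbf R$ is supported by the symmetric block, so $\bS$ has rank one. The converse is immediate.
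\end{proof}

Inequality (\ref{eq:goal}) would be obvious if $\phi\geq1$. This is not so: for instance $\phi(1,1)=(n-1)/(n+1)$. Such losses multiply over the modes, whereas (\ref{eq:marginal}) provides a gain in one mode only. We need a bound on $w$ that is itself a product over the modes.

\section{Extending known results}

For two copies, such a bound follows from the next result.

\begin{thm}[Christandl, Schuch and Winter \cite{CSW}]
If a unit vector of $(\otimes^d\C^n)^{\otimes2}$ is antisymmetric in each mode, its marginal $\gamma$ on one copy satisfies $\tr\gamma^2\leq(3/4)^d$.
\end{thm}

It gives $w(\bl)\leq(3/4)^{d/2}$ when every $\lambda^k=(1,1)$. We need any number of copies, and different sets of copies in different modes. Define
\[
\vartheta_1=1,\qquad\vartheta_2=\frac34,\qquad\vartheta_N=\frac{\sqrt{N+1}}{N}\quad(N\geq3),\qquad\tau_h=\vartheta_1\cdots\vartheta_h .
\]
Then $\vartheta_N\leq(N+1)/(2N)$, and for $h\geq2$,
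\begin{equation}\label{eq:tau}
\tau_h=\sqrt{\frac{3(h+1)}{8\,h!}}\leq\Big(\frac{2e}h\Big)^{h/2}.
\end{equation}
For a partition $\mathcal P$ of the set $\{1,\dots,p\}$, let $\bA_{\mathcal P}$ be the projector of $(\C^n)^{\otimes p}$ on the vectors that are antisymmetric within each block of $\mathcal P$.

\begin{prop}\label{prop:anti}
For all $n,d,p$, all partitions $\mathcal P_1,\dots,\mathcal P_d$ and every unit $\bT$,
\[
\|(\bA_{\mathcal P_1}\otimes\dots\otimes\bA_{\mathcal P_d})\bT^{\otimes p}\|^2\leq\prod_{k=1}^d\ \prod_{B\in\mathcal P_k}\tau_{|B|}.
\]
\end{prop}

The idea of combining a spectral decomposition with the positivity of traces of products of marginals is taken from \cite{CSW}. Positivity arguments of this kind go back to the bounds of Yang and Bell on fermionic density matrices \cite{Yang,Bell}. We use positivity repeatedly, through the following lemma.

\begin{lem}\label{lem:signs}
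Let $N_1,\dots,N_d$ be positive integers and let $x_k$ be random variables with values in $\{-1,1/N_k\}$. If $\E\prod_{k\in K}x_k\geq0$ for every $K\subset\{1,\dots,d\}$, then $\E\prod_{k=1}^dx_k\leq\prod_{k=1}^d\vartheta_{N_k}$.
\end{lem}

\begin{proof}
For $\omega\in\mathbb R^d$ put
\[
g_k(\omega_k)=\cos\omega_k+\sqrt{N_k}\,x_k\sin\omega_k,\qquad G(\omega)=\E\prod_kg_k(\omega_k).
\]
If $\omega\in[0,\pi/2]^d$, all the terms in the expansion of $G(\omega)$ are non-negative. Hence
\begin{equation}\label{eq:G}
G(-\omega)\leq G(\omega),\qquad\prod_k\big(\sqrt{N_k}\sin\omega_k\big)\ \E\prod_kx_k\leq G(\omega).
\end{equation}
Define $\delta_k\in(0,\pi/4]$ by $\tan\delta_k=N_k^{-1/2}$. The two possible values of $g_k(\omega_k)$ are
\[
\frac{\cos(\omega_k-\delta_k)}{\cos\delta_k}\quad(x_k=1/N_k),\qquad\frac{\sin(\delta_k-\omega_k)}{\sin\delta_k}\quad(x_k=-1).
\]
Thus $|g_k(\omega_k)|=g_k(2\delta_k-\omega_k)$ if $2\delta_k\leq\omega_k\leq\pi/2$, and $|g_k(\omega_k)|\leq1/\cos\delta_k$ if $0\leq\omega_k<2\delta_k$.

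Set $\omega_k'=\max(\omega_k-2\delta_k,0)$. Let $c_k=1/\cos\delta_k$ if $0<\omega_k<2\delta_k$, and $c_k=1$ otherwise. In all cases $|g_k(\omega_k)|\leq c_k\,g_k(-\omega'_k)$, so that
\[
G(\omega)\leq\Big(\prod_kc_k\Big)G(-\omega')\leq\Big(\prod_kc_k\Big)G(\omega').
\]
After finitely many iterations we reach $G(0)=1$. Each index $k$ has contributed the factor $1/\cos\delta_k$ at most once, and not at all if it started from $\omega_k=2\delta_k$.

Start from $\omega_k=2\delta_k$ if $N_k\leq2$, and from $\omega_k=\pi/2$ otherwise. The second inequality in (\ref{eq:G}) then gives the result, since
\[
\frac1{\sqrt{N_k}\sin2\delta_k}=\frac{N_k+1}{2N_k},\qquad\frac1{\sqrt{N_k}\cos\delta_k}=\frac{\sqrt{N_k+1}}{N_k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:anti}]
We use induction on $p$, the case $p=1$ being trivial. Let $\psi$ be a unit vector in the range of $\otimes_k\bA_{\mathcal P_k}$. Let $B_k$ be the block of $\mathcal P_k$ that contains $p$, and $N_k=|B_k|$.

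Add a copy numbered $0$, and consider the vector $\bT\otimes\psi$. Let $F^k_{ij}$ exchange the copies $i$ and $j$ in mode $k$, and put $x_k=N_k^{-1}\sum_{j\in B_k}F^k_{0j}$. On vectors that are antisymmetric in $B_k$, the operator $(1-N_kx_k)/(N_k+1)$ is the antisymmetrizer of $B_k\cup\{0\}$, hence a projector. On these vectors $x_k$ therefore has eigenvalues in $\{-1,1/N_k\}$. The $x_k$ act on different modes and commute, so they have a joint distribution in the state $\bT\otimes\psi$.

For $j\in B_k\setminus\{p\}$ we have $F_{0j}^k=F_{jp}^kF_{0p}^kF_{jp}^k$ and $F^k_{jp}\psi=-\psi$. Consequently
\[
\E\prod_{k\in K}x_k=\Big\langle\prod_{k\in K}F^k_{0p}(\bT\otimes\psi),\bT\otimes\psi\Big\rangle=\tr(\rho_K\gamma_K)\geq0,
\]
where $\gamma_K$ is the marginal of $\psi$ on the modes $K$ of copy $p$. For $K=\{1,\dots,d\}$ this trace is $\|\psi'\|^2$, where $\psi'$ is the contraction of $\psi$ with $\overline\bT$ on copy $p$. By Lemma \ref{lem:signs}, $\|\psi'\|^2\leq\prod_k\vartheta_{N_k}$.

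Let $\mathcal P'_k$ be $\mathcal P_k$ with $p$ deleted. Then $\psi'$ lies in the range of $\otimes_k\bA_{\mathcal P'_k}$, and
\[
|\langle\psi,\bT^{\otimes p}\rangle|^2=|\langle\psi',\bT^{\otimes(p-1)}\rangle|^2\leq\prod_k\vartheta_{N_k}\cdot\|(\otimes_k\bA_{\mathcal P_k'})\bT^{\otimes(p-1)}\|^2 .
\]
Taking the supremum over $\psi$ completes the induction.
\end{proof}

\begin{rem}
Proposition \ref{prop:anti} is nearly sharp. Let $d$ be even, let $\bT$ be a tensor product of $d/2$ matrices $\mathbf I_n/\sqrt n$, and let each $\mathcal P_k$ have a single block. The left-hand side is $(\binom np/n^p)^{d/2}$, which tends to $(p!)^{-d/2}$ as $n\to\infty$. For $p\geq2$, this differs from the bound by a factor $\sqrt{3(p+1)/8}$ per mode.
\end{rem}

We return to $w(\bl)$. For a diagram $\alpha$, put $\tau(\alpha)=\prod_{(i,j)\in\alpha}\vartheta_i$; this is the product of $\tau_h$ over the heights $h$ of its columns. A \emph{splitting} of $\lambda$ is a pair $(\alpha,\beta)$ where $\alpha$ consists of the first columns of $\lambda$ and $\beta$ of the remaining ones. Either may be empty, with $f^\emptyset=1$. Define
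\[
\kappa(\lambda)=\min_{(\alpha,\beta)}\frac{f^\lambda}{f^\beta}\,\tau(\alpha).
\]
In particular $\kappa(\lambda)\leq1$ and $\kappa(\lambda)\leq f^\lambda\tau(\lambda)$. We claim that
\begin{equation}\label{eq:joint}
w(\bl)\leq\prod_{k=1}^d\kappa(\lambda^k).
\end{equation}

Indeed, given a splitting, let $\mathcal P$ have one block for each column of $\alpha$, of the same size, the other blocks being singletons. By Young's rule, the rank of $\bA_{\mathcal P}$ on $[\lambda]$ is the number of semistandard tableaux of the transposed shape whose weight is the list of block sizes. This number is at least $f^\beta$: fill each row coming from $\alpha$ with a single letter, and the rest with any standard tableau. The average of the conjugates of $\bA_{\mathcal P}$ under the symmetric group is central and non-negative, so it is at least $(f^\beta/f^\lambda)P_\lambda$. Taking the tensor product of these inequalities over the modes and applying Proposition \ref{prop:anti} gives (\ref{eq:joint}).

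\begin{thm}[moments of low order]\label{thm:low}
If $n\geq3p+1$, then (\ref{eq:goal}) holds for every $d$ and every unit $\bT$.
\end{thm}

\begin{proof}
By (\ref{eq:phi}) and (\ref{eq:joint}), it is enough to show that
\begin{equation}\label{eq:small}
\tau(\lambda)\leq(n)_\lambda/(n)_p\qquad\text{if }n\geq3p+1 .
\end{equation}
In the ratio on the right, the boxes of the first row cancel. A box of row $i\geq2$ contributes at least
\[
\frac{n+1-i}{n+p-1}\geq\frac{3p+2-i}{4p}\geq\frac{i+1}{2i}\geq\vartheta_i .
\]
The middle inequality is equivalent to $(i-2)(p-i)\geq0$.
\end{proof}

\section{An exact bound for all moments}

Every $p$ occurs in (\ref{eq:series}), so Theorem \ref{thm:low} is not sufficient. Our main result is the following.

\begin{thm}\label{thm:main}
Let $d\geq2$ and $p\geq2$. Let $\bT$ be a unit tensor whose marginals $\rho_k$ have rank at most $r$. Assume one of the following conditions:
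\begin{itemize}
\item[(a)] $n\geq12r$;
\item[(b)] $n\geq3p+1$, or $n^{3/2}\geq22(n+p)$;
\item[(c)] $n\geq Cd^2$, where $C$ is an absolute constant (one may take $C=10^9$).
\end{itemize}
Then, for every unit tensor $\bS$,
\[
\E|\langle\bTh\bT,\bS\rangle|^{2p}\leq\binom{n+p-1}p^{-d},
\]
with equality if and only if $\bS$ and $\bT$ have rank one.
\end{thm}

\begin{cor}\label{cor}
Let $\bX_0\neq0$ satisfy (a) or (c). Then
\begin{equation}\label{eq:chi}
\E_0[\Lambda^2]\leq\sum_{p\geq0}\frac{(n\|\bX_0\|^2)^{2p}}{p!^2}\binom{n+p-1}p^{-d},
\end{equation}
with equality if and only if $\bX_0$ has rank one. Moreover, for $0<x<1$,
\begin{equation}\label{eq:tail}
\mathbb P\big(|\eta|\geq x\|\bX_0\|^2\big)\leq(7\sqrt n)^d\,(1-x^{2/d})^{d(n-1)}.
\end{equation}
\end{cor}

Before the proofs, we compare these bounds with \cite{CL}, where $\|\bX_0\|^2$ is denoted $\eta_{\max}$. For fixed rank and $n\to\infty$, (\ref{eq:tail}) recovers the lower bound $-d\log(1-x^{2/d})$ obtained there for the rate function. Inequality (\ref{eq:chi}) says that any estimate of the rank-one second-order moment holds unchanged for every spike of the same energy that satisfies (a) or (c). For fixed $d$, the non-detectability theorem of \cite{CL} thus follows from the rank-one case, and the rank and the Gram matrices may depend on $n$ arbitrarily.

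The corollary is a quick consequence of the theorem. Inequality (\ref{eq:chi}) and its equality case follow from (\ref{eq:series}). For (\ref{eq:tail}), put $u=x^{2/d}$. Markov's inequality bounds the probability by $(\max_pD_pu^p)^{-d}$. The weights $D_pu^p(1-u)^n$ form a negative binomial law with variance at most $\sigma^2=n/(1-u)^2$. By Chebyshev's inequality, mass $3/4$ is carried by at most $4\sigma+1\leq5\sigma$ integers. One weight is therefore at least $(1-u)/(7\sqrt n)$, which gives (\ref{eq:tail}).

To prove the theorem, we check (\ref{eq:goal}) in each case and apply Lemma \ref{lem:reduction}.

\paragraph*{The low rank case.}
We first show that diagrams with few rows cause no loss unless they are small.

\begin{lem}\label{lem:good}
If $\lambda$ has $h\leq n/12$ rows and $p\geq3h$ boxes, then $\phi(\lambda)\geq1$.
\end{lem}

\begin{proof}
We may assume $h\geq2$. Put $q=q(\lambda)$.

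Suppose first that $p<4h$. Filling the antidiagonals of $\lambda$ one after the other, each in any order, gives standard tableaux. As $t!\geq2^{t-1}$, we get $f^\lambda\geq2^{p-L}$, where $L=\max_{i\leq h}(\lambda_i+i-1)$ is the number of antidiagonals. For $2\leq i\leq h\leq p/3$, convexity in $i$ gives $\lambda_i+i-1\leq p/i+i-1\leq p/2+1$. Hence
\[
f^\lambda\geq2^\ell,\qquad\ell=\min(q,\,p/2-1).
\]
Number the boxes from $0$ to $p-1$, row by row. The content $c$ of box $s$ satisfies $-h<c\leq s$, so $\log\frac{n+s}{n+c}\leq\frac{s-c}{n-h}$. The sum $\Delta$ of all the $s-c$ is the number of pairs of boxes in different rows plus the number of pairs in a common column. Thus
\[
\Delta\leq\binom p2-\binom{p-q}2+\frac{qh}2\leq\frac{q(2p+h-q)}2 .
\]
The last expression increases for $0\leq q\leq p$. It is at most $4.5\,hq$, and also at most $2.5\,hp\leq7.5\,h(p/2-1)$, since $p\geq6$. Therefore
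\[
\log\frac{(n)_p}{(n)_\lambda}\leq\frac{7.5\,h\ell}{11h}\leq\ell\log2,
\]
and $\phi(\lambda)\geq1$ by (\ref{eq:phi}).

Suppose now that $p\geq4h$. Remove the first column, leaving a diagram $\beta$ with $b=p-h\geq3h$ boxes. By induction, $\phi(\beta)\geq1$. With $u_i=h+1-i$, formula (\ref{eq:weyl}) gives
\[
\frac{\phi(\lambda)}{\phi(\beta)}=\prod_{i=1}^h\frac{1+(n-h)/(\beta_i+u_i)}{1+(n-1)/(b+u_i)} .
\]
Since $\beta_1\leq b$, the first factor is at least $(n+b)/(n+b+h)$. For $i\geq2$ we have $\beta_i\leq b/2$ and $u_i\leq b/2$, so $\beta_i+u_i\leq\frac23(b+u_i)$. The factor $i$ is then at least
\[
\frac{b+u_i+\frac32(n-h)}{b+u_i+n}\geq1+\frac{3h}{n+b}.
\]
The product is at least $1$.
\end{proof}

Assume (a). If $n\geq3p+1$, Theorem \ref{thm:low} applies. Otherwise $p\geq n/3\geq4r$. By (\ref{eq:marginal}), $w(\bl)=0$ unless every $\lambda^k$ has at most $r$ rows. In that case Lemma \ref{lem:good} gives $\prod_k\phi(\lambda^k)\geq1\geq w(\bl)$.

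\paragraph*{The moments of intermediate order.}
Assume $n^{3/2}\geq22(n+p)$. By (\ref{eq:joint}), it suffices to show that $\kappa(\lambda)\leq\phi(\lambda)$ for every $\lambda$.

From now on, $(\alpha,\beta)$ is the splitting in which $\alpha$ consists of the columns of height greater than $n/12$. We denote by $a$ and $b$ the numbers of boxes of $\alpha$ and $\beta$.

A column of height $h\leq n$ contributes to $(n)_\alpha$ at least $n(n-1)\cdots(n-h+1)\geq(n!)^{h/n}\geq(n/e)^h$. Moreover $(n)_\lambda\geq(n)_\alpha(n)_\beta$ and $(n)_p\leq(n)_b(n+p)^a$. Since $e\sqrt{24e}<22$, (\ref{eq:tau}) gives
\begin{equation}\label{eq:tall}
\tau(\alpha)\leq\Big(\frac{24e}n\Big)^{a/2}\leq\Big(\frac{n}{e(n+p)}\Big)^a\leq\frac{(n)_\lambda}{(n)_p}\cdot\frac{(n)_b}{(n)_\beta}.
\end{equation}
If $b\geq n/3$, Lemma \ref{lem:good} says that $(n)_b/(n)_\beta\leq f^\beta$. Then (\ref{eq:tall}) yields $f^\lambda\tau(\alpha)/f^\beta\leq\phi(\lambda)$. Otherwise $n\geq3b+1$, and (\ref{eq:small}) gives $\tau(\beta)\leq(n)_\beta/(n)_b$. Then (\ref{eq:tall}) yields $f^\lambda\tau(\lambda)\leq\phi(\lambda)$. Together with Theorem \ref{thm:low}, this settles (b).

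\paragraph*{The moments of high order.}
Assume (c) with $C=10^9$, and that (b) fails. Then
\[
y:=p/n\geq\sqrt n/25\geq1200\,d .
\]
In this range one mode can pay for all the others. We need a quantitative version of Lemma \ref{lem:good}.

\begin{lem}\label{lem:gain}
If $\beta$ has $h\leq n/12$ rows and $b\geq32n$ boxes, then $\phi(\beta)\geq\big(1+\frac{q(\beta)}{4n}\big)^{n/4}$.
\end{lem}

\begin{proof}
Write $q=q(\beta)$. In (\ref{eq:weyl}), keep the factors with $i\leq h<j$ and those with $i=1<j\leq h$. This gives
\[
\phi(\beta)\geq\prod_{s=h}^{n-1}\frac{\prod_i(1+\beta_i/s)}{1+b/s}\ \cdot\ \prod_{s=1}^{h-1}\frac{s+\beta_1-\beta_{s+1}}{s+b}.
\]
We have $\sum_{i<j}\beta_i\beta_j\geq bq/2$. Each factor of the first product is thus at least $1+\frac{bq}{2s(s+b)}\geq1+\frac q{4n}$, and there are at least $11n/12$ of them. It remains to bound the second product below by $(1+q/4n)^{-2n/3}$.

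If $q\leq b/4$, this product is at least $(1-2q/b)^h\geq e^{-nq/3b}$, while $\log(1+q/4n)\geq q/2b$. If $q>b/4$, put $z=b/n\geq32$. The product is at least $\binom{b+h}h^{-1}\geq(e(1+12z))^{-n/12}$, while $e(1+12z)\leq(1+z/16)^8\leq(1+q/4n)^8$.
\end{proof}

\begin{lem}\label{lem:one}
In the present range, if $\phi(\lambda)<1$, then $f^\lambda s_\lambda(\rho)\leq\phi(\lambda)^d$ for every probability vector $\rho\in\mathbb R^n$.
\end{lem}

\begin{proof}
Order $\rho$ decreasingly; in this proof $\rho_i$ denotes its $i$-th entry. Put $q=q(\lambda)$. Let $m$ be the number of columns of $\alpha$. By Lemma \ref{lem:good}, $m\geq1$. We first show that
\begin{equation}\label{eq:qm}
q\leq2a\leq2mn .
\end{equation}
This is clear if $a>p/2$. Otherwise $b\geq32n$ and $D_p/D_b\leq(1+2a/p)^n$. Also $v_\lambda\geq v_\beta$ by (\ref{eq:weyl}), so $\phi(\beta)D_b/D_p\leq\phi(\lambda)<1$. Lemma \ref{lem:gain} now gives
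\[
1+\frac{q(\beta)}{4n}\leq\Big(1+\frac{2a}p\Big)^4\leq1+\frac{30a}p .
\]
Hence $q(\beta)\leq120a/y\leq a$, and (\ref{eq:qm}) follows from $q\leq a+q(\beta)$.

Let $M=p!/\prod_i\lambda_i!$ and $\rho^\lambda=\prod_i\rho_i^{\lambda_i}$. Then $M\rho^\lambda\leq1$, as it is a multinomial probability. Formula (\ref{eq:weyl}) can be written
\begin{equation}\label{eq:Pi}
f^\lambda=\frac{Mv_\lambda}{D_{\lambda_1}\Pi},\qquad\Pi=\prod_{i=2}^n\binom{\lambda_i+n-i}{\lambda_i}\geq\binom{m+\nu}m^{n/24},\qquad\nu=\lfloor n/2\rfloor .
\end{equation}
The inequality comes from the rows $2\leq i\leq\lfloor n/12\rfloor+1$, which have length at least $m$.

\emph{Case $q>p/10$.} In a semistandard tableau the entries of row $i$ are at least $i$, so $s_\lambda(\rho)\leq v_\lambda\rho^\lambda$. Thus $f^\lambda s_\lambda(\rho)\leq v_\lambda^2/\Pi$. Since $d\geq2$, it is enough to prove that $\Pi\geq D_p^d$.

By (\ref{eq:qm}), $m\geq y/20\geq60d$. Hence $D_p\leq(e(1+y))^n\leq(60m)^n$. With $j=48d\leq\min(m,\nu)$,
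\[
\binom{m+\nu}m\geq\Big(\frac{m+\nu}j\Big)^j\geq\Big(\frac{\sqrt{mn}}{48d}\Big)^{48d}\geq(60m)^{24d}.
\]
So (\ref{eq:Pi}) gives $\Pi\geq(60m)^{nd}\geq D_p^d$.

\emph{Case $q\leq p/10$.} Let $v'\geq1$ be the dimension of the representation of $U(n-1)$ with diagram $(\lambda_2,\dots,\lambda_n)$. Isolating the factors $i=1$ in (\ref{eq:weyl}) gives $v'D_{p-2q}\leq v_\lambda\leq v'D_{\lambda_1}$. Therefore
\begin{equation}\label{eq:two}
f^\lambda\leq Mv'/\Pi,\qquad\phi(\lambda)\geq v'(1-2q/p)^n\geq v'e^{-4nq/p}.
\end{equation}
Separating the first row of a tableau from the others, we obtain
\[
s_\lambda(\rho)\leq s_{(\lambda_1)}(\rho)\,v'\prod_{i\geq2}\rho_i^{\lambda_i}.
\]
If $\rho_1\geq2/3$, then $s_{(\lambda_1)}(\rho)\leq\rho_1^{\lambda_1}\sum_{j\geq0}((1-\rho_1)/\rho_1)^j\leq2\rho_1^{\lambda_1}$. If $\rho_1<2/3$, we use $s_{(\lambda_1)}(\rho)\leq D_p\rho_1^{\lambda_1}$. As $\lambda_1\geq0.9p$, Hoeffding's inequality then gives $M\rho^\lambda\leq e^{-p/10}\leq(e(1+y))^{-n}\leq1/D_p$. In both situations,
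\[
f^\lambda s_\lambda(\rho)\leq2v'^2/\Pi .
\]
By (\ref{eq:two}), it remains to check that $\Pi\geq2e^{4dnq/p}$. Put $\mu=\min(m,\nu)$. As $\binom{m+\nu}m\geq2^\mu$, (\ref{eq:Pi}) gives $\log\Pi\geq n\mu/36$. On the other hand, (\ref{eq:qm}) gives $4dq/p\leq\min(8dm/y,\,d)\leq\mu/150$. This proves the lemma.
\end{proof}

We can now conclude. Given $\bl$, choose a mode $k$ for which $\phi(\lambda^k)$ is smallest. If $\phi(\lambda^k)\geq1$, then (\ref{eq:goal}) is trivial. Otherwise (\ref{eq:marginal}) and Lemma \ref{lem:one} give
\[
w(\bl)\leq\phi(\lambda^k)^d\leq\prod_{l=1}^d\phi(\lambda^l).
\]
This completes the proof of Theorem \ref{thm:main}.

\begin{rem}
Some condition on $n$ is necessary. Take $n=2$ and
\[
\bT=\frac{\mathbf e_1\otimes\mathbf e_1+\mathbf e_2\otimes\mathbf e_2}{\sqrt2}\otimes\mathbf e_1^{\otimes(d-2)} .
\]
Then $\langle\bTh\bT,\bT\rangle=\frac12\tr(\bTh_1\bTh_2^T)\prod_{k\geq3}(\bTh_k)_{11}$. On $U(2)$, the moment $\E|\tr\bTh_1|^{2p}$ is the Catalan number $\binom{2p}p/(p+1)$. For $\bS=\bT$, the ratio of the left-hand side of (\ref{eq:main}) to its right-hand side is thus
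\[
(p+1)\binom{2p}p4^{-p}\geq\frac{p+1}{2\sqrt p}>1\qquad(p\geq2).
\]
This rank-two spike has a larger second-order moment than a rank-one spike, for every $d$ and every positive energy.
\end{rem}

\begin{rem}
The sum of the terms with $2p\leq D$ in (\ref{eq:series}) is the squared norm of the projection of $\Lambda$ on polynomials of degree at most $D$ \cite{KWB}. Under (a) or (c), rank one maximizes this norm for every $D$. By (b), it also does so for every order and every rank as soon as $D\leq2(n-1)/3$.
\end{rem}

\section{Conclusion}

We have shown that the comparison with rank one, obtained in \cite{CL} at the scale of large deviations, is an exact inequality between moments when $n\geq12r$ or $n\geq Cd^2$. Under these conditions, a rank-one spike has a larger second-order moment than any other spike of the same energy. The constants have not been optimized. The only counterexamples we know have $n=2$, and we do not know whether (\ref{eq:main}) holds for all $n\geq3$, or even for all $n$ above a constant independent of $d$ and $r$. It would also be interesting to decide whether rank one maximizes the total variation distance between the two hypotheses, which does not follow from our bound.

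\end{document}
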